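\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gN}{\mathsf{N}}

\title[Critical windows for invariant constraint satisfaction problems]{Critical windows and limit laws for invariant constraint satisfaction problems}
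\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider i.i.d.\ random constraints on $\{\pm1\}^n$, of any arity, whose law is invariant under signed permutations and which retain each point with probability $p$ bounded away from $0$. Suppose the number of solutions has bounded second moment at the first moment threshold. We prove that the satisfiability threshold is within $O(1/(1-p))$ of that point, in probability, exactly when bounded sets of constraints are unlikely to be nearly contradictory. This follows from a structure theorem: under quasirandomness and a truncated second moment condition, the normalized number of solutions always has the Gaussian--Poisson product form that small subgraph conditioning yields in particular models.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A constant $B>1$ is fixed for the whole paper. The law of the constraints may depend on $n$ in an arbitrary way.

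\begin{definition}\label{def:model}
Let $\mu$ be the uniform measure on $\Sigma_n=\{\pm1\}^n$ and let $R(x,y)=\langle x,y\rangle/n$. A \emph{constraint} is a random function $\psi\colon\Sigma_n\to[0,B]$ with $\E\psi(x)=1$ for every $x$. It is \emph{invariant} if its law is unchanged when coordinates are permuted or negated. For independent copies $\psi_1,\psi_2,\dots$ put
\[\psi_S=\prod_{j\in S}\psi_j,\qquad W_m=\mu(\psi_{[m]}).\]
The first $m$ constraints have \emph{no small obstructions} if, for every fixed $r$ and every sequence $\eta_n\to0$, with high probability $\mu(\psi_S)>\eta_n$ for all $S\subseteq[m]$ with $|S|\le r$.

A constraint is \emph{hard} if $\psi=\one_A/p$ for a random set $A$, where $1/B\le p<1$. Then $W_m=Z_m/\E Z_m$, where $Z_m=|A_1\cap\dots\cap A_m|$. The \emph{threshold} and the \emph{first moment threshold} are
\[\tau=\min\{m:Z_m=0\},\qquad m_c=\lfloor n\log2/\log(1/p)\rfloor.\]
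\end{definition}

Every Boolean predicate applied to uniformly random literals is invariant, whether its arity is bounded or grows. So is every perceptron with i.i.d.\ symmetric disorder, and so is any mixture of these. The following laws will turn out to be the only possible limits in our theorems.

\begin{definition}\label{def:levy}
Let $\Gamma$ be a positive semidefinite $s\times s$ matrix and let $\Pi$ be a measure on $[-1,B-1]^s\setminus\{0\}$ with $\int|\delta|^2\,d\Pi<\infty$. Take $G\sim\mathcal N(0,\Gamma)$ and an independent Poisson process $\mathcal P$ of intensity $\Pi$, and let $J\in\RR^s$ be the compensated sum of the points of $\mathcal P$. The \emph{L\'evy product} with data $(\Gamma,\Pi)$ is the vector $U$ with coordinates
\[U^\sigma=\exp\Big(G^\sigma-\tfrac12\Gamma_{\sigma\sigma}+J^\sigma\Big)\prod_{\delta\in\mathcal P}(1+\delta_\sigma)e^{-\delta_\sigma},\qquad\sigma\in[s].\]
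When $s=2$ we call $(U^1+U^2)/2$ a \emph{two-class L\'evy product}.
\end{definition}

Each $U^\sigma$ has mean $1$. It is log-normal if $\Pi=0$. If $\Gamma=0$ and $\Pi$ is atomic, it is the familiar product over Poisson cycle counts. The two classes will be the even and odd halves of the cube. Our first theorem concerns the threshold.

\begin{theorem}\label{thm:window}
Let $\psi=\one_A/p$ be hard and invariant, and suppose that $\E Z_{m_c}^2=O(1)$.
\begin{enumerate}[1.]
\item The sequence $(\tau-m_c)\log(1/p)$ is tight if and only if the first $m_c$ constraints have no small obstructions.
\item Put $\ell=2$ if $A=-A$ almost surely for all $n$, and $\ell=1$ otherwise. Call $x,y$ \emph{twins} if $x=y$, or if $\ell=2$ and $x=-y$. Assume the following.
\begin{enumerate}[(a)]
\item For each fixed $\rho>0$, the expected number of pairs of solutions at time $m_c$ which are not twins and have $|R|>\rho$ is $o(1)$.
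\item For each fixed $r$, any points $x_1,\dots,x_r$ with pairwise overlaps $R=o(1)$ satisfy $\log\PP[x_1,\dots,x_r\in A]=(r+o(1))\log p$.
\end{enumerate}
Then every subsequence has a further subsequence along which, for some two-class L\'evy product $W_\infty$,
\[\PP[\tau\le m]=\E\exp\big(-2^np^mW_\infty/\ell\big)+o(1)\qquad\text{whenever }(m-m_c)\log(1/p)=O(1).\]
\end{enumerate}
\end{theorem}

In particular, if $p$ is bounded away from $1$, a second moment bound and the absence of small obstructions already force a critical window of constant width.

Away from the threshold, no second moment bound is needed. It is enough to know that the first moment is correct to exponential order, together with a condition on six Fourier weights.

\begin{definition}\label{def:stable}
For an invariant constraint let $w_d$ be the expected sum of the squared Fourier--Walsh coefficients of $\psi-1$ on level $d$. For $d\in\{0,1,2\}$ put
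\[a_d=m(w_d+w_{n-d})n^{-d/2},\qquad b_d=m(w_d-w_{n-d})n^{-d/2}.\]
The model is \emph{stable} at $m=m(n)$ if $a_0+a_1=O(1)$ and $\limsup a_2<1/2$.
\end{definition}

The bound on $a_2$ is the Kesten--Stigum condition in this setting. Below, $\Var\psi$ means $\Var\psi(x)$, which does not depend on $x$. For hard constraints $m\Var\psi=O(n)$ holds whenever $m=O(m_c)$.

\begin{theorem}\label{thm:phase}
Let $\psi$ be invariant, and let $m\to\infty$ with $m\Var\psi=O(n)$.
\begin{enumerate}[1.]
\item If the model is not stable at $m$, then $W_m\to0$ in probability along a subsequence.
\item Suppose it is stable at $m$, and that $n^{-1}\log W_{\lceil(1+\eps)m\rceil}\to0$ in probability for some fixed $\eps>0$. Then every subsequential limit in distribution of $W_m$ is a two-class L\'evy product. The planted law $W_m\,d\PP$ is contiguous to $\PP$. The two laws are mutually contiguous if and only if the first $m$ constraints have no small obstructions.
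\end{enumerate}
\end{theorem}

The product form is not special to the cube. Constraints, $W_m$ and small obstructions make sense on any finite set with its uniform measure $\mu$.

\begin{theorem}\label{thm:group}
Let $\psi$ be a constraint on a finite set $X_n$ whose law is preserved by a transitive group action. Suppose that the least dimension of a nontrivial irreducible constituent of $\RR^{X_n}$ tends to infinity. Let $m\to\infty$, and suppose that $(x,y)\mapsto\E[\psi_{[m]}(x)\psi_{[m]}(y)]$ is uniformly integrable under $\mu\otimes\mu$. Then every subsequential limit in distribution of $W_m$ is a L\'evy product with $s=1$. All these limits are almost surely positive if and only if the first $m$ constraints have no small obstructions.
\end{theorem}

As an illustration we determine the threshold law of a symmetric perceptron with sparse rows. For $\kappa>0$ and a standard Gaussian $\gN$, set
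\[p_\kappa=\PP[|\gN|\le\kappa],\qquad\alpha_\kappa=\frac{\log2}{\log(1/p_\kappa)},\qquad\theta_\kappa=\frac{2\alpha_\kappa\kappa^2e^{-\kappa^2}}{\pi p_\kappa^2}.\]
It is known that $\theta_\kappa<1$ \cite[Lemma~3.11]{Alt}.

\begin{corollary}\label{cor:sparse}
For each $\kappa>0$ there is $C$ such that the following holds whenever $C\log^2n\le K\le n/2$. Let $g$ be uniform among the vectors in $\{0,\pm1\}^n$ with exactly $K$ nonzero entries, and let $A=\{x:|\langle g,x\rangle|\le\kappa\sqrt K\}$ and $p=\PP[x\in A]$. Put $v=-\frac12\theta_\kappa-\frac12\log(1-\theta_\kappa)$. Then, uniformly in $m$,
\[\PP[\tau\le m]=\E\exp\big(-2^{n-1}p^me^{\sqrt v\,\gN-v/2}\big)+o(1).\]
\end{corollary}

\begin{remark}
Subsequences cannot be avoided in the general theorems, since nothing relates the models at different $n$. We obtain no rates of convergence. Independence of the constraints is used throughout, so random regular models are not covered.
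\end{remark}

\subsection{Previous work}
A bounded second moment gives solutions with probability bounded away from zero. There are two standard ways to improve this. Friedgut's theorem \cite{Fri} and related concentration arguments apply widely, but they do not locate a threshold to within $O(1)$ constraints. The small subgraph conditioning method of Robinson and Wormald \cite{RW}, formalized by Janson \cite{Jan95}, gives exact limit laws. It is carried out model by model. One must find the relevant cycle statistics, compute their null and planted laws, and check that they account for the whole second moment.

For the symmetric perceptron of Aubin, Perkins, and Zdeborov\'a \cite{APZ}, Abbe, Li, and Sly \cite{ALS} did this with a dense version of cycle counting. With Rademacher disorder their limit is log-normal for odd $n$ and has an extra parity factor for even $n$. This shows that two classes are needed in Theorem~\ref{thm:phase}. Building on Perkins and Xu \cite{PX}, Altschuler \cite{Alt} bounded the window by $O(\log n)$, and he showed that the second moment stays bounded at the threshold.

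Our starting point is the work of Sah and Sawhney \cite{SS}, who found the distribution of the threshold for Gaussian disorder and suggested that their approach should extend to other models. The early stopping argument in our proof of Theorem~\ref{thm:window}(2) is theirs. Remark~\ref{rem:gauss} recovers their limit law, though not their polynomial rate. Constant windows are also known for constrained XORSAT, by Pittel and Sorkin \cite{PS}, and for a class of random integer programs, by Altschuler, Ascoli, and Perkins \cite{AAP}. See \cite{LZ} for Poisson limits in random SAT with growing clause width.

Du, Gong, Huang, and Li \cite{DGHL} found the fluctuations of the free energy for Gaussian perceptrons with even activations in the second moment regime. They include its critical boundary, where we only show that $W_m\to0$. Beyond the second moment regime, the closest results to Theorem~\ref{thm:phase} are those of Coja-Oghlan, Efthymiou, Jaafari, Kang, and Kapetanopoulos \cite{CEJKK}, of Coja-Oghlan, Kapetanopoulos, and M\"uller \cite{CKM}, and of Mossel, Sly, and Sohn \cite{MSS}. These allow general finite spin sets, but they require bounded arity and use the short cycles of the factor graph. For the spiked Wigner model see \cite{EKJ}. We are not aware of an earlier result of this type in which the form of the constraints is unrestricted.

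\subsection{Cumulants in place of cycles}
An arbitrary constraint comes with no graph, so there are no cycles to count. We use instead the joint cumulant $c_S$ of the functions $(\psi_j-1)_{j\in S}$, regarded as random variables on the configuration space. The moment--cumulant formula gives the exact identity
\[W_m=\sum_{\mathcal F}\prod_{S\in\mathcal F}c_S,\]
where $\mathcal F$ runs over families of pairwise disjoint nonempty subsets of $[m]$. If disjointness could be ignored, this would equal $\prod_S(1+c_S)$. If the $c_S$ were also independent, the classical theory of triangular arrays would produce a L\'evy product.

Lemma~\ref{lem:diagram} justifies both steps for sets of bounded size. Its only inputs are the bound $\psi\le B$ and the asymptotic independence of the pair correlations $m\Cov(\psi(x_a),\psi(x_b))$ among random points $x_a$. No information about correlations of three or more points is used. The check that the cycles account for the second moment becomes an orthogonality identity, namely \eqref{eq:parseval}.

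Expansions that exponentiate in this way go back to Aizenman, Lebowitz, and Ruelle \cite{ALR} and to Janson \cite{Jan94}. Lemma~\ref{lem:diagram} is in the spirit of de Jong's theorem on degenerate $U$-statistics \cite{dJ}. Its proof combines Good's formula for cumulants \cite{Good} with mixed norms like those of \cite{GLZ}. The passage from large representations to quasirandomness follows Gowers \cite{Gow}.

\subsection*{Organization}
Section~\ref{sec:main} states the structure theorem, Proposition~\ref{prop:structure}, together with two lemmas about the cube, and deduces all the results above. Section~\ref{sec:prelim} proves these lemmas and the independence of cumulants. Section~\ref{sec:moments} proves Proposition~\ref{prop:structure}.

\subsection*{Notation}
Asymptotics are as $n\to\infty$, and logarithms are natural. The constants $c,C>0$ may change between occurrences and may depend on any fixed parameter. We write $\nu(f)=\int f\,d\nu$, $\varphi=\psi-1$, $\varphi_j=\psi_j-1$, $\varphi_S=\prod_{j\in S}\varphi_j$ and $\Psi=\psi_{[m]}$. The symbol $\Rightarrow$ denotes convergence in distribution, and $o_\PP(1)$ denotes a term tending to zero in probability.

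\section{Proofs of the main theorems}\label{sec:main}

The structure theorem holds in the following setting. Let $\psi$ be a constraint on a finite set $X_n$ and let $m\to\infty$. For a fixed $s$, let $\mu_1,\dots,\mu_s$ be probability measures on $X_n$ with average $\mu$. Define
\[W^\sigma=\mu_\sigma(\Psi),\qquad\xi(x,y)=m\,\E\varphi(x)\varphi(y),\]
so that $\E\Psi(x)\Psi(y)=(1+\xi(x,y)/m)^m\le e^{\xi(x,y)}$. For nonempty $S$, let $c_S^\sigma$ be the joint cumulant of $(\varphi_j)_{j\in S}$ under $\mu_\sigma$, and let $c_S=(c_S^\sigma)_\sigma\in\RR^s$.

\begin{definition}\label{def:quasi}
The model is \emph{quasirandom} if there are real random variables $\zeta^{\sigma\sigma'}$, with all moments finite, such that the following holds. For any fixed labels $\sigma_1,\dots,\sigma_r$ and independent $x_a\sim\mu_{\sigma_a}$, all joint moments of $(\xi(x_a,x_b))_{a<b}$ converge to those of independent copies of the $\zeta^{\sigma_a\sigma_b}$. In this case put
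\[\Theta_{\sigma\sigma'}=\sum_{d\ge0}\frac{\E(\zeta^{\sigma\sigma'})^d}{d!}.\]
\end{definition}

The kernels $\xi^d$ are positive semidefinite, so the terms of $\Theta_{\sigma\sigma}$ are nonnegative. Hence $\Theta_{\sigma\sigma}<\infty$ if and only if $\E\cosh\zeta^{\sigma\sigma}<\infty$, and then $\Theta_{\sigma\sigma}=\E e^{\zeta^{\sigma\sigma}}$.

Let $\PP_x=\Psi(x)\,d\PP$. Under $\PP_x$ the constraints are i.i.d.\ with density $\psi(x)\le B$. Let $\PP^*$ be the joint law of $x\sim\mu$ and constraints drawn from $\PP_x$. Its marginal on the constraints is $W_m\,d\PP$, and given the constraints $x$ has the Gibbs law $\nu=\Psi\mu/W_m$. Put
\[F_L=F_L(x)=\int\Psi(y)\one\{\xi(x,y)>L\}\,\mu(dy).\]
The truncated second moment condition is
\begin{equation}\label{eq:T}
\lim_{L\to\infty}\limsup_{n\to\infty}\PP^*[F_L>\eps]=0\qquad\text{for every }\eps>0.
\end{equation}

\begin{proposition}\label{prop:structure}
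Suppose that the model is quasirandom.
\begin{enumerate}[1.]
\item If $\Theta_{\sigma\sigma}=\infty$, then $W^\sigma\to0$ in probability.
\end{enumerate}
Suppose now that every $\Theta_{\sigma\sigma}$ is finite. Then every subsequence has a further subsequence along which the following hold for some L\'evy product $U$ with data $(\Gamma,\Pi)$. The same subsequence and data work when $m$ is replaced by any sequence $(1+o(1))m$.
\begin{enumerate}[1.,start=2]
\item $\E U^\sigma U^{\sigma'}=\Theta_{\sigma\sigma'}$. If $\max_{|S|=k}|c_S|\to0$ in probability for every fixed $k$, then $\Pi=0$.
\item There are no small obstructions if and only if $\sum_\sigma U^\sigma>0$ almost surely.
\item If \eqref{eq:T} holds, then $(W^\sigma)_\sigma\Rightarrow U$. Moreover $W^\sigma-\prod_{1\le|S|\le D}(1+c^\sigma_S)$ tends to $0$ in probability as $n\to\infty$ and then $D\to\infty$.
\end{enumerate}
\end{proposition}

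On the cube we always take $s=2$, with $\mu_1,\mu_2$ uniform on the two level sets of $\chi(x)=\prod_ix_i$.

\begin{lemma}\label{lem:cube}
Let $\psi$ be invariant, and let $m\to\infty$ with $m\Var\psi=O(n)$. Write $N=\sqrt n\,R(x,y)$.
\begin{enumerate}[1.]
\item If $\chi(x)=\chi(y)$, then uniformly
\[\xi(x,y)=a_0+a_1N+a_2(N^2-1)+O\big((1+|N|^3)/\sqrt n\big).\]
If $\chi(x)\ne\chi(y)$, the same holds with $b_d$ in place of $a_d$.
\item If all $a_d,b_d$ converge, the model is quasirandom. With the limiting coefficients, $\zeta^{\sigma\sigma}=a_0+a_1\gN+a_2(\gN^2-1)$ and $\zeta^{12}=b_0+b_1\gN+b_2(\gN^2-1)$. In particular $\Theta_{\sigma\sigma}<\infty$ if and only if $\lim a_2<1/2$.
\item If the model is stable, there are $\rho_0,\gamma>0$ such that $e^\xi\one\{|R|\le\rho_0\}$ and $e^\xi\one\{\xi\le\gamma n\}$ are uniformly integrable under $\mu\otimes\mu$. If also $F_{\gamma n}\to0$ in $\PP^*$-probability, then \eqref{eq:T} holds.
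\item If $a_0+a_1\to\infty$, then $W_m\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $\psi$ be invariant, and let $m\to\infty$ with $m\Var\psi=O(n)$. If $n^{-1}\log W_{\lceil(1+\eps)m\rceil}\to0$ in probability for some fixed $\eps>0$, then $\E^*\nu^{\otimes2}(\xi^2)=o(n^2)$.
\end{lemma}

Note that $|b_d|\le a_d$. Also $a_2=O(1)$, because $\sum_dw_d=\Var\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
If the model is not stable, then along some subsequence either $a_0+a_1\to\infty$, or all $a_d,b_d$ converge with $\lim a_2\ge1/2$. Lemma~\ref{lem:cube}(4) handles the first case. Lemma~\ref{lem:cube}(2) and Proposition~\ref{prop:structure}(1) handle the second.

For the second part, take $\gamma$ from Lemma~\ref{lem:cube}(3) and put $\pi=\nu\{y:\xi(x,y)>\gamma n\}$. Under $\PP^*$ the point $x$ is a sample from $\nu$, so Lemma~\ref{lem:entropy} gives $\E^*\pi=o(1)$. Also
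\[\E^*[(1-\pi)W_m]\le\iint e^\xi\one\{\xi\le\gamma n\}\,d\mu\,d\mu=O(1).\]
Hence $F_{\gamma n}=\frac{\pi}{1-\pi}\cdot(1-\pi)W_m\to0$ in $\PP^*$-probability, and \eqref{eq:T} holds. Any subsequence has a further one on which all $a_d,b_d$ converge and Proposition~\ref{prop:structure} applies. There $W_m\Rightarrow(U^1+U^2)/2$.

Every limit has mean $1$, so the planted law is contiguous to $\PP$ by Le Cam's first lemma. By the same lemma, the reverse contiguity holds if and only if no limit has an atom at $0$. Proposition~\ref{prop:structure}(3) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We have $m_c\to\infty$, $1\le\E Z_{m_c}\le B$, and $m_c\Var\psi=m_c(1/p-1)=O(n)$. Since $W_{m_c}$ has mean $1$ and bounded second moment, Theorem~\ref{thm:phase}(1) shows that the model is stable at $m_c$. Each of the two properties in the first part holds if and only if every subsequence has a further subsequence on which it holds. We may therefore work along a subsequence supplied by Proposition~\ref{prop:structure} for $m_c$. Let $W_\infty=(U^1+U^2)/2$.

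Let $m_0$ be any sequence for which $t_n=(m_c-m_0)\log(1/p)$ satisfies $t_n\to\infty$ and $t_n=o(n)$. We claim that
\begin{equation}\label{eq:pre}
W_{m_0}\Rightarrow W_\infty.
\end{equation}
Indeed $m_0\sim m_c$, so the model is stable at $m_0$. With $\xi$ and $F$ defined at time $m_0$,
\[\E^*F_{\gamma n}=\iint\Big(1+\frac\xi{m_0}\Big)^{m_0}\one\{\xi>\gamma n\}\,d\mu\,d\mu\le\Big(1+\frac{\gamma n}{m_0}\Big)^{-(m_c-m_0)}\E W_{m_c}^2\le Ce^{-ct_n}.\]
The last step uses $n/m_0\ge\log(1/p)$ and $\log(1/p)\le\log B$. So \eqref{eq:T} holds at $m_0$, and \eqref{eq:pre} follows.

Markov's inequality gives $\PP[\tau>m_c+k]\le Bp^k$, so only the lower tail is in question. If $W_\infty>0$ almost surely, then \eqref{eq:pre} gives $\PP[\tau\le m_0]\to0$ however slowly $t_n$ grows. This is tightness. In the other direction, suppose $(m-m_c)\log(1/p)=O(1)$, so that $\E Z_m=O(1)$. Conditioning on the first $m_0$ constraints gives
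\[\PP[\tau>m]\le\E\min(1,W_{m_0}\E Z_m)\le\PP[W_\infty>0]+o(1).\]
Thus tightness fails if $W_\infty$ has an atom at $0$. The first part now follows from Proposition~\ref{prop:structure}(3).

For the second part, choose $\rho_n\to0$ so slowly that $\rho_n^2n\to\infty$ and the expectation in (a) with $\rho=\rho_n$ is some $\eta_n\to0$. Call a pair \emph{bad} if its points are not twins and $|R|>\rho_n$. Treating separately the pairs with $\PP[x,y\in A]>p^2$ and the others, we see that the expected number of bad pairs of solutions at time $m_0$ is at most
\[e^{2t_n}\big(\eta_n+2B^2e^{-\rho_n^2n/2}\big).\]
Let $t_n\to\infty$ so slowly that this is $o(1)$. By (b) and a diagonal argument we may also require that, for every fixed $r$, the error $o(1)$ in (b) is $o(1/t_n)$ uniformly over tuples with pairwise $|R|\le\rho_n$.

Condition on the first $m_0$ constraints and assume that no bad pair survives. The number of twin classes surviving to time $m$ then has $r$th factorial moment
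\[(1+o(1))\,(Z_{m_0}/\ell)_r\,p^{r(m-m_0)}=\big(2^np^mW_{m_0}/\ell\big)^r+o_\PP(1).\]
Here $(\cdot)_r$ is the falling factorial, and we used that $p^{m-m_0}\to0$ and that $2^np^mW_{m_0}$ is tight. By the method of moments for the Poisson law, the conditional probability that $Z_m=0$ is $\exp(-2^np^mW_{m_0}/\ell)+o_\PP(1)$. Take expectations and apply \eqref{eq:pre}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Uniform integrability gives
\[\sum_d\binom md m^{-d}\iint\xi^d\,d\mu\,d\mu=\E W_m^2\le C,\]
and all terms are nonnegative. So each moment of $\xi$ is bounded. Along a subsequence $\xi$ converges in distribution and in moments to some $\zeta$ with $\sum_d\E\zeta^d/d!\le C$. Tightness of $\xi$ and uniform integrability give $\lim_L\limsup_n\E^*F_L=0$, which implies \eqref{eq:T}.

It remains to check quasirandomness. For fixed $d$, consider the operator on $L^2(\mu)$ with kernel $\xi^d-\mu^{\otimes2}(\xi^d)$. It is symmetric, commutes with the group, and annihilates constants by transitivity. So each nonzero eigenvalue has multiplicity tending to infinity. The Hilbert--Schmidt norm is bounded, so the operator norm is $o(1)$. Now consider $\E\prod_{a<b}\xi(x_a,x_b)^{d_{ab}}$ and fix all points other than $x_a,x_b$. The factors other than $\xi(x_a,x_b)^{d_{ab}}$ have the form $u(x_a)u'(x_b)$, and $\E\|u\|_2\|u'\|_2=O(1)$ by H\"older's inequality. Hence each factor in turn can be replaced by its mean at cost $o(1)$. Proposition~\ref{prop:structure} now applies with $s=1$.
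\end{proof}

\subsection{Perceptrons}
Let $q(R)$ be the probability that two standard Gaussians of correlation $R$ both lie in $[-\kappa,\kappa]$, and let $H$ be the binary entropy function. The Hermite expansion gives $\alpha_\kappa(q(R)/p_\kappa^2-1)=\theta_\kappa R^2/2+O(R^4)$. We also use the following consequence of \cite[Lemma~3.11]{Alt}, which rests on \cite[Section~4.7]{ALS}:
\begin{equation}\label{eq:profile}
\log2+H\Big(\frac{1+R}2\Big)+\alpha_\kappa\log q(R)<0\qquad\text{for }0<|R|<1.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Write $q_n(R)=\PP[x,y\in A]$. Restricting finitely many points to the support of $g$ changes their overlaps by $o_\PP(1)$. The central limit theorem therefore gives $p\to p_\kappa$, uniform convergence $q_n\to q$, and condition (b). In particular $m_c\sim\alpha_\kappa n$.

The set $A$ is symmetric and $\mu(A)$ is deterministic, so $w_0=w_1=0$. Also $w_d=0$ for $d>K$. At $m=m_c$, Lemma~\ref{lem:cube}(1) gives $\alpha_\kappa(q(R)/p_\kappa^2-1)=a_2R^2+O(|R|^3)+o(1)$. Taking $R$ small shows that $a_2=b_2\to\theta_\kappa/2$. Thus the model is stable.

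We next bound the second moment. By Lemma~\ref{lem:cube}(3), pairs with $|R|\le\rho_0$ contribute $O(1)$ to $\E Z_{m_c}^2$, and pairs with $\rho<|R|\le\rho_0$ contribute $o(1)$. By \eqref{eq:profile}, pairs with $\rho_0\le|R|\le1-2\eta$ contribute $o(1)$ for each fixed $\eta>0$. By symmetry it remains to treat pairs at Hamming distance $1\le h\le\eta n$.

Let $Y$ be the number of coordinates in the support of $g$ where $x,y$ differ. Given $Y$, we have $\langle g,x\rangle=T+T'$ and $\langle g,y\rangle=T-T'$, where $T,T'$ are independent sums of $K-Y$ and $Y$ signs. Suppose $1\le Y\le K/2$. With probability at least $c$ we have $T'=-u$ with $c\sqrt Y\le u\le\kappa\sqrt K$. Then $x\in A$ and $y\notin A$ as soon as $\kappa\sqrt K-u<T\le\kappa\sqrt K+u$, which has probability at least $cu/\sqrt K$.

The variable $Y$ is hypergeometric with mean $\lambda=hK/n$, and $\E Y^2\le\lambda+\lambda^2$. For $\eta\le1/32$, the Paley--Zygmund and Markov inequalities give $\PP[\lambda/2<Y\le K/2]\ge\min(\lambda,1)/16$. Therefore
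\[1-q_n/p\ge c\min(\lambda,\sqrt\lambda)/\sqrt K=\frac cn\min\big(h\sqrt K,\sqrt{hn}\big).\]
These pairs thus contribute at most
\[B\sum_{1\le h\le\eta n}\exp\Big(h\log\frac{en}h-c\min\big(h\sqrt K,\sqrt{hn}\big)\Big),\]
which is $o(1)$ if $\eta$ is small and the constant $C$ in the statement is large. This proves $\E Z_{m_c}^2=O(1)$ and condition (a), with $\ell=2$.

By Hoeffding's inequality, with high probability $|\langle g_i,g_j\rangle|\le K^{5/6}$ for all distinct $i,j\le m_c$. On this event, under either $\mu_\sigma$, the vector $(\langle g_j,x\rangle/\sqrt K)_{j\in S}$ is asymptotically standard Gaussian, uniformly over $S$ of a fixed size. Hence $\max_{|S|=k}|c_S|\to0$ and $\Pi=0$. Every $\Theta_{\sigma\sigma'}$ equals $\E e^{\theta_\kappa(\gN^2-1)/2}=e^v$. So every entry of $\Gamma$ is $v$, and $W_\infty=e^{\sqrt v\gN-v/2}$ along every subsequence. Theorem~\ref{thm:window}(2) gives the result for $m-m_c=O(1)$. Monotonicity in $m$ gives it for all $m$.
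\end{proof}

\begin{remark}\label{rem:gauss}
Let $\psi(x)=u(\langle g,x\rangle/\sqrt n)$, where $g$ is standard Gaussian and $u\ge0$ is even, bounded and almost everywhere continuous with $\E u(\gN)=1$. If $m\sim\alpha n$ and $\theta=\alpha(\E u(\gN)(\gN^2-1))^2$, then $\xi=(\theta/2+o(1))N^2+O(N^4/n)$. So the model is stable exactly when $\theta<1$. With high probability all rows have norm $(1+o(1))\sqrt n$, entries $O(\log n)$ and pairwise inner products $o(n)$, so $\Pi=0$ as above. Theorem~\ref{thm:phase} then gives
\[\log W_m\Rightarrow\mathcal N\big(\tfrac14\log(1-\theta),-\tfrac12\log(1-\theta)\big)\]
whenever $\theta<1$ and $n^{-1}\log W_{\lceil(1+\eps)m\rceil}\to0$ in probability. For such $u$ this replaces the second moment hypothesis in the subcritical Ising case of \cite{DGHL}. For $u=\one_{[-\kappa,\kappa]}/p_\kappa$, the second moment bound is proved in \cite{Alt}, condition (a) follows from the pair estimate in \cite[Section~2]{SS}, and (b) is immediate. Theorem~\ref{thm:window}(2) then gives the limit law of \cite{SS}.
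\end{remark}

\section{Preliminaries for moment computations}\label{sec:prelim}

\subsection{Estimates on the pair kernel}
\begin{proof}[Proof of Lemma~\ref{lem:cube}]
By sign invariance, distinct Fourier coefficients of $\varphi$ are orthogonal. Permutation invariance then gives $\xi(x,y)=m\sum_dw_dP_d$, where $P_d$ is the average of $\prod_{i\in I}x_iy_i$ over sets $I$ of size $d$. We have
\[P_0=1,\quad P_1=R,\quad P_{n-d}=\chi(x)\chi(y)P_d,\quad nRP_d=(n-d)P_{d+1}+dP_{d-1}.\]
In particular $P_2=(N^2-1)/(n-1)$. Since $m\sum_dw_d=O(n)$, the first part follows once we show that $|P_d|\le C(|R|^3+n^{-3/2})$ for $3\le d\le n/2$.

This is trivial for $|R|>1/3$, so assume $|R|\le1/3$. The recurrence gives the bound for $d=3,4$. For $d\le n/3$ it also gives $|P_{d+1}|\le\max(|P_d|,|P_{d-1}|)$, because $n|R|+d\le n-d$. For $n/3\le d\le n/2$ use $\mu^{\otimes2}(P_d^2)=\binom nd^{-1}$. At Hamming distance $h\in[n/3,2n/3]$ this yields $P_d^2\le2^n\binom nd^{-1}\binom nh^{-1}\le e^{-cn}$.

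Under either $\mu_\sigma$ the first $n-1$ coordinates are independent uniform signs. So the variables $\sqrt nR(x_a,x_b)$, $a<b$, converge jointly, with all moments, to independent standard Gaussians. This proves the second part.

For the third, choose $\limsup a_2<\beta<\beta'<1/2$. By the first part there is $\rho_0>0$ such that $\xi\le C+\beta N^2$ for $|R|\le\rho_0$. Since $\mu^{\otimes2}(e^{\beta'N^2})\le(1-2\beta')^{-1/2}$, the function $e^\xi\one\{|R|\le\rho_0\}$ is uniformly integrable. With $\gamma=\rho_0^2/4$, the function $e^\xi\one\{|R|>\rho_0,\,\xi\le\gamma n\}$ has integral at most $2e^{-\gamma n}$. Finally $\E^*(F_L-F_{\gamma n})\le\mu^{\otimes2}(e^\xi\one\{L<\xi\le\gamma n\})$, which is small for large $L$.

For the fourth, put $\Lambda^2=\mu^{\otimes2}(\xi^2)=m^2\sum_dw_d^2\binom nd^{-1}\ge(a_0^2+a_1^2)/2$. Let
\[T=\sum_{i<j}\mu(\varphi_i\varphi_j),\qquad v=\binom m2\Lambda^2/m^2.\]
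Then $\E T=0$ and $\E T^2=v\to\infty$. Under $\PP_x$ each $\varphi_j$ has mean $f=\xi(x,\cdot)/m$, and $\mu(f^2)=\Lambda^2/m^2$ by invariance. So $\E_xT=v$. The operator with kernel $\xi/m$ has norm at most $\Lambda/m$. Hence
\[\Var_xT\le m^3\,\E_x\mu(\varphi_1f)^2+m^2\,\E_x\mu(\varphi_1\varphi_2)^2\le B\Lambda^3+B^2\Lambda^2=o(v^2).\]
By Chebyshev's inequality, $\E\min(W_m,1)\le\PP[T>v/2]+\PP^*[T\le v/2]\to0$.
\end{proof}

\subsection{From entropy to overlaps}
The first half of the next proof is a standard comparison of planted and null free energies; compare \cite{CKPZ}.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Put $m'=\lceil(1+\eps)m\rceil$ and extend $\PP_x$ and $\PP^*$ to $m'$ constraints. Let $H_j=\E W_j\log W_j$. We first show that $H_{m'}=o(n)$.

For $0<\eta<1$ let $\psi^\eta=1+(1-\eta)\varphi\in[\eta,B]$, and let $f=\log\mu(\prod_{j\le m'}\psi_j^\eta)$. Jensen's inequality under the Gibbs measure gives
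\[\E^*f\ge H_{m'}-m'\,\E\Big[\psi(x)\log\frac{\psi(x)}{\psi^\eta(x)}\Big]\ge H_{m'}-m'\,\E\frac{\eta^2\varphi(x)^2}{\psi^\eta(x)}\ge H_{m'}-C\eta n.\]
Deleting the $j$th constraint changes $f$ by $\log\nu'(\psi_j^\eta)$, where $\nu'$ is a probability measure determined by the other constraints. This change is bounded by a constant depending on $\eta$. Under $\PP_x$, its second moment given the other constraints is at most $B\eta^{-2}\Var\psi$. So the Doob martingale of $f$ has bounded increments and total conditional variance $O(n)$. The law of $f$ under $\PP_x$ does not depend on $x$. Freedman's inequality \cite{Fre} therefore gives $\PP^*[f\le\E^*f-\beta n]\le e^{-cn}$ for each fixed $\beta>0$.

Suppose that $H_{m'}\ge3\beta n$ along a subsequence, and take $\eta$ with $C\eta\le\beta$. Then $\PP^*[f\le\beta n]\le e^{-cn}$. Since $\E e^f=1$,
\[\PP[W_{m'}\ge e^{-cn/2}]\le\PP[f>\beta n]+e^{cn/2}\,\PP^*[f\le\beta n]\to0.\]
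This contradicts the hypothesis, so $H_{m'}=o(n)$.

Let $\nu_j$ be the Gibbs measure after $j$ constraints, and let $\E'$ average over two fresh constraints $\psi,\psi'$ with the original law. The increments $\Delta_j=H_{j+1}-H_j$ satisfy
\[\Delta_j=\E^*\E'\,\nu_j(\psi)\log\nu_j(\psi),\qquad\Delta_{j+1}-\Delta_j=\E^*\E'\,\nu_j(\psi\psi')\log\frac{\nu_j(\psi\psi')}{\nu_j(\psi)\nu_j(\psi')}.\]
The inequality $y\log(y/z)-y+z\ge(y-z)^2/(2\max(y,z))$ gives
\[\Delta_j\ge\frac1{2B}\E^*\E'\,\nu_j(\varphi)^2,\qquad\Delta_{j+1}-\Delta_j\ge\frac1{2B^2}\E^*\E'\Cov_{\nu_j}(\psi,\psi')^2.\]
Put $Q_j=\E^*\E'\,\nu_j(\varphi\varphi')^2$. Since $\nu_j(\varphi\varphi')=\Cov_{\nu_j}(\psi,\psi')+\nu_j(\varphi)\nu_j(\varphi')$ and $\E'\nu_j(\varphi')^2\le\Var\psi$, we get
\[Q_j\le4B^2(\Delta_{j+1}-\Delta_j)+4B\,\Delta_j\Var\psi.\]
For each fixed function $u$ the sequence $\nu_j(u)$ is a $\PP^*$-martingale, so $Q_j$ is nondecreasing. So is $\Delta_j$. Average the last display over $m\le j<m+l$, where $l=\lfloor\eps m/2\rfloor$, and use $l\Delta_{m+l}\le H_{m'}$. This gives
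\[\E^*\nu^{\otimes2}(\xi^2)=m^2Q_m\le C(1+m\Var\psi)H_{m'}=o(n^2).\qedhere\]
\end{proof}

\subsection{Independence of cumulants}
From here on we work in the general setting of Proposition~\ref{prop:structure} and assume quasirandomness. A list of sets is \emph{tangled} if two of its members are distinct and intersect.

\begin{lemma}\label{lem:diagram}
Fix nonempty finite sets $S_1,\dots,S_r$ of positive integers, not necessarily distinct, with union $I$. Fix labels $\sigma_1,\dots,\sigma_r$. Then
\[m^{|I|}\,\E\prod_{i=1}^rc_{S_i}^{\sigma_i}=O(1),\]
and this quantity is $o(1)$ if the list is tangled.
\end{lemma}

Let $\lambda$ be $m$ times the law of $\varphi$. This is a measure of total mass $m$ on functions bounded by $B$. For $k\ge1$ and a label $\sigma$, let $h(f_1,\dots,f_k)$ be the joint cumulant of $f_1,\dots,f_k$ under $\mu_\sigma$. It is symmetric and multilinear. Let $X=(x_1,\dots,x_k)\sim\mu_\sigma^{\otimes k}$, and write $f[X]=\sum_{a=1}^k\omega_k^af(x_a)$ with $\omega_k=e^{2\pi i/k}$. Good's formula \cite{Good} states that
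\begin{equation}\label{eq:good}
h(f_1,\dots,f_k)=\frac1k\,\E_X\prod_{j=1}^kf_j[X].
\end{equation}
Indeed, a joint cumulant of $l$ of the variables $f_j[X]$ carries the factor $\sum_a\omega_k^{al}$, which is $0$ for $1\le l<k$ and $k$ for $l=k$.

For two such tuples $X,Y$, of lengths $k,k'$ and with any labels, put
\[\Phi(X,Y)=\int f[X]f[Y]\,\lambda(df)=\sum_{a,b}\omega_k^a\omega_{k'}^b\,\xi(x_a,y_b).\]
Let $X_1,X_2,\dots$ be independent tuples. By quasirandomness, the joint moments of the $\Phi(X_i,X_j)$, $i<j$, and of their conjugates converge and factorize over the pairs $\{i,j\}$. The limit of $\Phi(X,Y)$ is a sum of independent terms. Its $l$th cumulant carries the factor $(\sum_a\omega_k^{al})(\sum_b\omega_{k'}^{bl})$, which vanishes for $1\le l<\max(k,k')$. Therefore
\begin{equation}\label{eq:vanish}
\E\,\Phi(X,Y)^l\to0\qquad\text{for }1\le l<\max(k,k').
\end{equation}

For $0\le l\le k$ define the mixed norm
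\[M_l(h)=\sup_{f_{l+1},\dots,f_k}\int h(f_1,\dots,f_k)^2\,\lambda(df_1)\cdots\lambda(df_l),\]
where the supremum is over functions bounded by $B$.

\begin{lemma}\label{lem:norms}
We have $M_0(h)=O(1)$ and $M_k(h)=O(1)$, while $M_l(h)=o(1)$ for $0<l<k$.
\end{lemma}

\begin{proof}
By \eqref{eq:good}, the integral equals $k^{-2}\E[u(X)u(Y)\Phi(X,Y)^l]$, where $u(X)=\prod_{j>l}f_j[X]$ is bounded. So it is always $O(1)$. Two applications of the Cauchy--Schwarz inequality bound its fourth power by
\[C\,\E\Big[\Phi(X,Y)^l\,\overline{\Phi(X,Y')^l}\;\overline{\Phi(X',Y)^l}\,\Phi(X',Y')^l\Big],\]
with $X,X',Y,Y'$ independent. This bound does not involve $f_{l+1},\dots,f_k$. For $0<l<k$ it tends to $0$ by factorization and \eqref{eq:vanish}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diagram}]
The quantity in question is $\int\prod_ih_i((f_j)_{j\in S_i})\,d\lambda^{\otimes I}$, where $h_i$ is the cumulant of order $k_i=|S_i|$ under $\mu_{\sigma_i}$. It factorizes over the connected components of the list, so assume that the list is connected. Let $d_j$ be the number of $i$ with $j\in S_i$. If some $d_j=1$, the integral vanishes by multilinearity, since $\E\varphi=0$. So assume that all $d_j\ge2$.

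We use the following form of H\"older's inequality. Suppose that $I$ is ordered, and that weights $t_{ij}\in[0,1/2]$ are given for $j\in S_i$. Suppose that $\sum_{i:\,j\in S_i}t_{ij}=1$ for each $j$, and that $t_{ij}$ is nonincreasing along each $S_i$. Write $t_i(1)\ge\dots\ge t_i(k_i)$ for the weights on $S_i$, and put $t_i(0)=1/2$ and $t_i(k_i+1)=0$. We claim that
\begin{equation}\label{eq:holder}
\int\prod_i|h_i|\,d\lambda^{\otimes I}\le\prod_i\prod_{l=0}^{k_i}M_l(h_i)^{t_i(l)-t_i(l+1)}.
\end{equation}
To see this, write $|h_i|=\prod_{l=0}^{k_i}(h_i^2)^{t_i(l)-t_i(l+1)}$ and eliminate the variables in order. When we reach $f_j$, call the factor $(i,l)$ active if $j$ is among the first $l$ elements of $S_i$. Replace each inactive factor by its supremum over $f_j$. The exponents of the active factors sum to $\sum_it_{ij}=1$, so H\"older's inequality lets us integrate them separately. In the end the factor $(i,l)$ has been integrated over its first $l$ variables and then maximized over the others. This proves \eqref{eq:holder}.

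By Lemma~\ref{lem:norms}, the right side of \eqref{eq:holder} is $O(1)$. It is $o(1)$ if the weights are nonconstant on some $S_i$.

Order $I$ so that $d_j$ is nondecreasing and take $t_{ij}=1/d_j$. This proves the bound $O(1)$. By connectivity it also proves the bound $o(1)$, unless all $d_j$ have a common value $d$. Assume this, and assume that the list is tangled, say $S_1\ne S_2$ and $S_1\cap S_2\ne\emptyset$.

Suppose $d\ge3$. Choose an order in which $S_1\setminus S_2$ precedes $S_1\cap S_2$, which precedes $S_2\setminus S_1$. For $j\in S_1\cap S_2$ take $t_{1j}=\frac1{2d}$ and $t_{2j}=\frac3{2d}\le\frac12$. Let all other weights be $1/d$. These weights are admissible, and they are nonconstant on $S_1$ or on $S_2$. So \eqref{eq:holder} gives $o(1)$.

Suppose $d=2$. Apply \eqref{eq:good} to each $h_i$, with independent tuples $X_i$. Each $f_j$ now occurs in exactly two factors, so the integral equals
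\[\Big(\prod_ik_i^{-1}\Big)\,\E\prod_{i<i'}\Phi(X_i,X_{i'})^{|S_i\cap S_{i'}|}.\]
Since $1\le|S_1\cap S_2|<\max(k_1,k_2)$, this tends to $0$ by factorization and \eqref{eq:vanish}.
\end{proof}

\section{Moment computations}\label{sec:moments}

We now prove Proposition~\ref{prop:structure}. All sets indexing cumulants are nonempty subsets of $[m]$.

\subsection{The limiting point process}\label{sub:points}
Let $(\wt c_S)_S$ be independent, with $\wt c_S$ distributed as $c_S$. For an untangled list we have $\E\prod_ic^{\sigma_i}_{S_i}=\E\prod_i\wt c^{\,\sigma_i}_{S_i}$. For fixed $r$ and $D$,
\begin{equation}\label{eq:tangled}
\sum_{\substack{(S_1,\dots,S_r)\text{ tangled}\\|S_i|\le D}}\Big(\Big|\E\prod_ic^{\sigma_i}_{S_i}\Big|+\Big|\E\prod_i\wt c^{\,\sigma_i}_{S_i}\Big|\Big)=o(1).
\end{equation}
Indeed, there are boundedly many intersection patterns, and a pattern with union $I$ occurs $O(m^{|I|})$ times. Lemma~\ref{lem:diagram} handles the first term. In the second term each distinct set $S$ contributes a factor $O(m^{-|S|})$, and the sizes of the distinct sets sum to more than $|I|$.

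The vector $c_{[k]}$ is bounded and centered, and $\binom mk\E|c_{[k]}|^2=O(1)$. Pass to a subsequence along which, for every $k$, the matrix-valued measures $\binom mk\E[c_{[k]}c_{[k]}^T\one\{c_{[k]}\in\cdot\,\}]$ converge weakly. The limit consists of a positive semidefinite mass $\Gamma_k$ at the origin and a measure $\delta\delta^T\,\Pi_k(d\delta)$ away from it. The law of $c_{[k]}$ does not involve $m$, so replacing $m$ by $(1+o(1))m$ does not change these limits. Let $(G_k,\mathcal P_k,J_k)$ be built from $(\Gamma_k,\Pi_k)$ as in Definition~\ref{def:levy}, independently for different $k$.

We claim that, jointly over finitely many $k$ and nonconstant monomials $u$ on $\RR^s$, and with all moments,
\begin{equation}\label{eq:power}
\sum_{|S|=k}u(c_S)\Rightarrow
\begin{cases}
G_k^\sigma+J_k^\sigma,&u=\delta_\sigma,\\
(\Gamma_k)_{\sigma\sigma'}+\sum_{\delta\in\mathcal P_k}u(\delta),&u=\delta_\sigma\delta_{\sigma'},\\
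\sum_{\delta\in\mathcal P_k}u(\delta),&\deg u\ge3.
\end{cases}
\end{equation}
By \eqref{eq:tangled} we may compute the limiting moments with $\wt c$ in place of $c$. Then sums with different $k$ are independent. For a single $k$, the joint cumulant of the sums for $u_1,\dots,u_r$ is $\binom mk\E\prod_iu_i(c_{[k]})+o(1)$. This tends to the corresponding cumulant of the right side. The right side has finite exponential moments, because $\Pi_k$ has bounded support, so it is determined by its moments. This proves \eqref{eq:power}.

If $f$ is continuous and vanishes near $0$, we can approximate $f(\delta)/|\delta|^2$ uniformly on a ball by polynomials. Since $\sum_{|S|=k}|c_S|^2$ is tight, \eqref{eq:power} shows that the point processes $\{c_S:|S|=k\}$ converge jointly to the $\mathcal P_k$ on $\RR^s\setminus\{0\}$.

Applying \eqref{eq:tangled} to the lists $(S,S,T,T)$ shows that
\begin{equation}\label{eq:apart}
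\max\big\{|c_S||c_T|:S\ne T,\ S\cap T\ne\emptyset,\ |S|,|T|\le D\big\}=o_\PP(1).
\end{equation}
By the moment--cumulant formula, $\mu_\sigma(\psi_S)$ is the sum of $\prod_{T\in\mathcal F}c_T^\sigma$ over families $\mathcal F$ of pairwise disjoint subsets of $S$. Hence, uniformly over $|S|\le D$,
\begin{equation}\label{eq:local}
\mu_\sigma(\psi_S)=\prod_{\emptyset\ne T\subseteq S}(1+c_T^\sigma)+o_\PP(1).
\end{equation}
Fix $\eta>0$ and consider the sets with $|c_S|\ge\eta$. By \eqref{eq:apart} and \eqref{eq:local}, they satisfy $\mu_\sigma(\psi_S)=1+c_S^\sigma+o_\PP(1)$ and $\mu_\sigma(\psi_{S\setminus\{j\}})=1+o_\PP(1)$ for $j\in S$. Since $0\le\psi_S\le B\psi_{S\setminus\{j\}}$, each $\Pi_k$ is supported on $[-1,B-1]^s$.

\subsection{Low-degree terms}\label{sub:low}
We fix $\sigma$ and omit it where possible. All convergence statements below hold jointly in $\sigma$. Write $W=\sum_dV_d$, where $V_d=\sum_{|T|=d}\mu_\sigma(\varphi_T)$. The term $V_d$ is orthogonal to every function of fewer than $d$ constraints, and
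\begin{equation}\label{eq:Vd}
\E V_d^\sigma V_d^{\sigma'}=\binom mdm^{-d}\iint\xi^d\,d\mu_\sigma\,d\mu_{\sigma'}\to\frac{\E(\zeta^{\sigma\sigma'})^d}{d!}.
\end{equation}
Define coefficients $e_{k,r}$ and $u_{k,r}$ by the entire functions
\begin{align*}
E_k(z)&=\prod_{|S|=k}(1+zc_S^\sigma)=\sum_re_{k,r}z^r,\\
U_k(z)&=\exp\Big(z(G_k^\sigma+J_k^\sigma)-\tfrac12z^2(\Gamma_k)_{\sigma\sigma}\Big)\prod_{\delta\in\mathcal P_k}(1+z\delta_\sigma)e^{-z\delta_\sigma}=\sum_ru_{k,r}z^r.
\end{align*}
Take logarithms near $z=0$. This shows that $e_{k,r}$ is a fixed polynomial in the power sums $\sum_S(c_S^\sigma)^l$, and that $u_{k,r}$ is the same polynomial in their limits from \eqref{eq:power}. So $(e_{k,r})\Rightarrow(u_{k,r})$ with all moments. Computing second moments with $\wt c$ gives
\[\E u_{k,r}u_{k,r'}=\one_{r=r'}\frac{v_k^r}{r!},\qquad v_k=(\Gamma_k)_{\sigma\sigma}+\int\delta_\sigma^2\,d\Pi_k.\]

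The term $V_d$ is the sum of $\prod_{S\in\mathcal F}c^\sigma_S$ over families of pairwise disjoint sets whose sizes sum to $d$. The same sum over all families of distinct sets is
\[V_d'=\sum_{\sum kr_k=d}\ \prod_ke_{k,r_k}.\]
Every family in $V_d'-V_d$ is tangled, so all moments of $V_d'-V_d$ tend to $0$ by \eqref{eq:tangled}. Thus, with all moments,
\[V_d\Rightarrow Y_d:=\sum_{\sum kr_k=d}\ \prod_ku_{k,r_k}.\]
The products $\prod_ku_{k,r_k}$, over finitely supported sequences $(r_k)$, are mutually orthogonal. Summing their squared norms and using \eqref{eq:Vd} gives
\begin{equation}\label{eq:parseval}
\exp\Big(\sum_kv_k\Big)=\sum_d\E Y_d^2=\Theta_{\sigma\sigma}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:structure}(1)]
It suffices to work along the subsequence chosen above. Let $T=\sum_{|S|\le D}c_S^\sigma$ and $v=\sum_{k\le D}v_k$. Then $\E T=0$ and $\E T^2\to v$. For $i=1,2$ we have $\E WT^i=\sum_{d\le2D}\E V_dT^i$. To find the limit we may replace $V_d$ by $V_d'$ and then $c$ by $\wt c$. Only families of at most two sets then contribute, and we get
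\[\E WT\to v,\qquad\E WT^2\to v^2+v+\sum_{k\le D}\int\delta_\sigma^3\,d\Pi_k\le v^2+Bv.\]
The inequality uses $\delta_\sigma\le B-1$. By Chebyshev's inequality,
\[\E\min(W,1)\le\PP[T>v/2]+\E[W\one\{T\le v/2\}]\le\frac{4+4B}v+o(1).\]
If $\Theta_{\sigma\sigma}=\infty$, then \eqref{eq:parseval} shows that $v\to\infty$ as $D\to\infty$.
\end{proof}

From now on every $\Theta_{\sigma\sigma}$ is finite. By \eqref{eq:parseval}, the sums $\Gamma=\sum_k\Gamma_k$ and $\Pi=\sum_k\Pi_k$ satisfy the conditions of Definition~\ref{def:levy}. Let $U$ be the L\'evy product built from $\sum_kG_k$ and $\bigcup_k\mathcal P_k$.

\begin{proof}[Proof of Proposition~\ref{prop:structure}(2)]
The orthogonal series $\sum_{(r_k)}\prod_ku_{k,r_k}$ converges unconditionally in $L^2$. Grouping its terms in two ways gives
\begin{equation}\label{eq:U}
\sum_dY_d=\lim_{D\to\infty}\prod_{k\le D}U_k(1)=U^\sigma\qquad\text{in }L^2.
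\end{equation}
Together with \eqref{eq:Vd}, this gives $\E U^\sigma U^{\sigma'}=\Theta_{\sigma\sigma'}$. If $\max_{|S|=k}|c_S|=o_\PP(1)$, then $\mathcal P_k$ is almost surely empty, so $\Pi_k=0$.
\end{proof}

\subsection{Small obstructions}
\begin{proof}[Proof of Proposition~\ref{prop:structure}(3)]
Almost surely $\sum_{\delta\in\mathcal P}|\delta|^2<\infty$, so $U^\sigma=0$ exactly when some point has $\delta_\sigma=-1$. Hence $\sum_\sigma U^\sigma>0$ almost surely if and only if $\Pi\{\delta_\sigma=-1\}=0$ for some $\sigma$.

Suppose this holds for $\sigma$, and fix $D$. The probability that $|1+c_T^\sigma|\le\eta$ for some $|T|\le D$ is at most $\Pi\{|1+\delta_\sigma|\le\eta\}+o(1)$, which is small for small $\eta$. Outside this event, \eqref{eq:local} and $\psi_S\ge0$ give $\mu_\sigma(\psi_S)\ge\eta^{2^D}-o_\PP(1)$ for all $|S|\le D$. Since $\mu\ge\mu_\sigma/s$, there are no small obstructions.

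Suppose instead that $\Pi\{\delta_\sigma=-1\}>0$ for every $\sigma$. By convergence of the point processes, there are $D$ and $c>0$ with the following property. For every $\eta>0$, with probability at least $c-o(1)$, there are sets $S_1,\dots,S_s$ of size at most $D$ with $|1+c^\sigma_{S_\sigma}|<\eta$. By \eqref{eq:local}, their union $S$ satisfies $\mu(\psi_S)\le C\eta+o_\PP(1)$. Letting $\eta\to0$ slowly produces small obstructions.
\end{proof}

\subsection{Truncated second moment}
\begin{proof}[Proof of Proposition~\ref{prop:structure}(4)]
Fix $\sigma$, $D$, $L$ and $\eps$. Write $\zeta=\zeta^{\sigma\sigma}$, $\Theta=\Theta_{\sigma\sigma}$ and $\Theta_D=\sum_{d\le D}\E\zeta^d/d!$. Put
\[P=\sum_{d\le D}V_d,\qquad\wt W=\int\Psi(x)\one\{F_L(x)\le\eps\}\,\mu_\sigma(dx).\]
Since $\mu_\sigma\le s\mu$, the loss $\beta=\E(W-\wt W)$ is at most $s\,\PP^*[F_L>\eps]$.

We have $\E\cosh\zeta<\infty$, so $\zeta$ is determined by its moments and $\xi\Rightarrow\zeta$ under $\mu_\sigma^{\otimes2}$. Splitting pairs according to whether $\xi\le L$ gives
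\[\E\wt W^2\le\iint e^{\min(\xi,L)}\,d\mu_\sigma\,d\mu_\sigma+s\eps\le\Theta+s\eps+o(1).\]
Next, $\E WP=\E P^2\to\Theta_D$. Also $\E WP^2=\sum_{d\le2D}\E V_dP^2=O(1)$, since the $V_d$ have bounded moments. As $0\le W-\wt W\le W$, the Cauchy--Schwarz inequality gives $|\E(W-\wt W)P|\le C_D\sqrt\beta$, where $C_D$ does not depend on $L$ or $\eps$. Therefore
\[\E(\wt W-P)^2\le\Theta-\Theta_D+s\eps+2C_D\sqrt\beta+o(1).\]
Let $n\to\infty$, then $L\to\infty$, then $\eps\to0$. By \eqref{eq:T},
\begin{equation}\label{eq:L1}
\limsup_{n\to\infty}\E|W-P|\le\sqrt{\Theta-\Theta_D}.
\end{equation}
The right side tends to $0$ as $D\to\infty$. Since $P\Rightarrow\sum_{d\le D}Y_d$ jointly in $\sigma$, \eqref{eq:U} gives $(W^\sigma)_\sigma\Rightarrow U$.

It remains to prove the product formula. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Cauchy's estimate on the circle $|z|=2$ then gives
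\[|e_{k,r}|\le2^{-r}\exp\Big(2\Big|\sum_{|S|=k}c^\sigma_S\Big|+2\sum_{|S|=k}(c^\sigma_S)^2\Big).\]
The exponential is tight, so $E_k(1)\Rightarrow U_k(1)$ jointly with the coefficients. Hence
\[P-\prod_{k\le D}E_k(1)\Rightarrow\sum_{d\le D}Y_d-\prod_{k\le D}U_k(1).\]
By \eqref{eq:U} the right side tends to $0$ in $L^2$ as $D\to\infty$. Together with \eqref{eq:L1}, this completes the proof.
\end{proof}

\end{document}
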